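# A Polynomial-Time Approximation Scheme for Critical Node Selection in Planar Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The critical node selection problem (CNP) asks for at most $K$ nodes whose deletion disconnects as many node pairs as possible. We give a deterministic polynomial-time approximation scheme for this problem on planar graphs. The scheme never exceeds the budget $K$. It extends to the robust problem under interval, Gamma and ellipsoidal uncertainty, and under a fixed number of scenarios, provided that all possible pair weights are within a constant factor of each other. The proof shows that every solution, after a small modification, consists of a constant number of nearly shortest curves, up to a defect proportional to the budget that the modification saves. We then give a dynamic program whose error depends only on this defect. We also show that the exponent of the running time must depend on the accuracy unless FPT = W[1], and that arbitrary pair weights admit no approximation scheme unless P = NP.

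**Keywords** Critical Nodes, Planar Graphs, Approximation Schemes, Robust Optimization.

## 1 Introduction

Let $G=(V,E)$ be an undirected graph and $K$ a budget. In the critical node selection problem (CNP), at most $K$ nodes are deleted so as to disconnect the largest possible number of node pairs. In the robust version (RCNP), the pairs carry weights from an uncertainty set, and a solution is judged by its worst-case disconnected weight. The problem models attacks on infrastructure and the containment of epidemics (Arulselvan et al., 2009).

Polynomial algorithms for the CNP are known on trees (Di Summa et al., 2011) and on graphs of bounded treewidth (Addis et al., 2013). Knop et al. (2025) give an approximation scheme parameterized by treewidth. For general graphs, Dinh et al. (2012) give a pseudo-approximation that loses a polylogarithmic factor in the number of deletions. On planar graphs the CNP is NP-hard, because all pairs are disconnected exactly when the deleted nodes form a vertex cover (Garey et al., 1976). For the same reason, the number of pairs that remain connected cannot be approximated within any factor unless P = NP. We therefore study the maximization form.

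Fan and Pardalos (2010) considered uncertain weights. Naoum-Sawaya and Buchheim (2016) solved the maximization form by Benders decomposition for general uncertainty sets, with emphasis on ellipsoids. In their experiments, planar instances were far easier than Barabási-Albert instances. This raises the question of whether planarity makes the problem provably tractable. To our knowledge, no polynomial-time approximation scheme (PTAS) has been published for planar graphs, even with unit weights.

The closest results are the following. Fox et al. (2015) give a scheme for planar edge bisection that relaxes both the balance and the size of the cut. Le (2026), improving on Cohen-Addad et al. (2023), embeds planar metrics into graphs of logarithmic treewidth with expected distortion $1+\varepsilon$. Such methods lose a factor $1+\varepsilon$ in the size of the cut, which the CNP does not allow. An optimal solution may be a single closed curve through $K$ nodes, and it becomes almost worthless when one node is omitted.

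In this article, we remove that loss. We define the *defect* of a solution, which measures how far it is from a union of a constant number of shortest curves. We prove that a solution with a large defect can release a proportional part of its budget while losing few pairs. We also give an algorithm whose excess deletions are an arbitrarily small fraction of the defect. The released budget then pays for the error of the algorithm.

Two ingredients come from earlier work. Section 3.2 adapts the balanced cuts of Le (2026) to node deletion and combines them with reweighting as in Räcke (2008). Charging an error to the excess of a path over a shortest path is an idea of Blum et al. (2007), who use it for a single path in orienteering.

**Contribution of this paper.** We prove (a) a PTAS for the planar CNP that respects the budget (Theorem 4), (b) its extension to interval, Gamma and ellipsoidal uncertainty and to a fixed number of scenarios, for weights of bounded ratio (Theorem 5), and (c) that, under standard complexity assumptions, there is no efficient PTAS and no PTAS for arbitrary weights (Theorem 6).

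**Outline of this paper.** Section 2 introduces the notation. Section 3 develops the scheme, and Section 4 treats uncertain weights. Section 5 contains the lower bounds, and Section 6 concludes.

## 2 Problem Formulation

Throughout, $G$ is a simple planar graph with $n$ nodes. A pair of nodes is *disconnected* by $S\subseteq V$ if it is not contained in a component of $G-S$. This includes the pairs that contain a deleted node. Let $D(S)$ be the set of these pairs. For a set $\mathcal U$ of non-negative weight vectors, the problem is

$$\text{[RCNP]:}\quad \max_{|S|\le K}\ g(D(S)),\qquad\text{where } g(D)=\min_{w\in\mathcal U}\sum_{\{u,v\}\in D}w_{uv}.$$

We write $\mathrm{OPT}$ for its optimal value, and $\mathrm{OPT}_1$ for the optimal value under unit weights.

**Colorings.** A *coloring* is a map $\sigma:V\to\{1,\dots,t\}$, where $t$ is a constant. Let $B(\sigma)$ be the set of node pairs with different colors. A *cover* of $\sigma$ is a node set that meets every bichromatic edge. If $S$ covers $\sigma$, then $B(\sigma)\subseteq D(S)$.

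**Circuits.** We describe dynamic programs by *circuits*, which are a priced form of the decomposable circuits of Darwiche (2001). A circuit is an acyclic network of gates, and each gate has a set of nodes as its *scope*.

- A *leaf* has at most one node in its scope, a color for that node, and a non-negative integer price.
- A *choice gate* has any number of inputs, all with the same scope as the gate.
- A *product gate* has two inputs, whose scopes partition its own.

A *derivation* starts at a gate and follows one input of each choice gate and both inputs of each product gate. It colors the scope, and its *price* is the sum of the prices of its leaves. A circuit with output scope $V$ is *sound* if, from any derivation of a coloring $\sigma$ with price $p$, a cover of $\sigma$ of size at most $p$ can be computed in polynomial time. All circuits below have polynomially bounded size, prices and derivations.

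**The radial graph.** Suppose that $G$ is connected, has an edge, and is drawn in the plane. The *radial graph* $R$ is the plane bipartite multigraph whose vertices are the nodes and faces of $G$, with one edge for every corner of a face. We call the faces of $R$ *cells*, and the faces of its subgraphs *regions*. Each cell contains exactly one edge of $G$.

Let $R_S$ arise from $R$ by removing the nodes outside $S$. Removing a node merges exactly the cells of its incident edges. Hence two nodes outside $S$ are connected in $G-S$ if and only if they lie in the same region of $R_S$.

Let $d$ be the distance in $R$. The *excess* of a path $P$ in $R$ with ends $a,b$ is $\operatorname{exc}(P)=|P|-d(a,b)$. The excesses of edge-disjoint subpaths of $P$ sum to at most $\operatorname{exc}(P)$. The *defect* of $S$ is

$$\operatorname{def}_m(S)=\min\Big\{\sum_i \operatorname{exc}(P_i)+\Big|S\setminus\bigcup_i V(P_i)\Big|\Big\},$$

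where the minimum is over all families of at most $m$ paths $P_i$ in $R$.

## 3 The Approximation Scheme

In Sections 3.1 and 3.3, $G$ is connected and has an edge. Section 3.4 removes this assumption.

### 3.1 Trading Defect for Budget

An edge set $C$ of $R$ is *even* if all its degrees are even. Let $\operatorname{odd}(C)$ be the set of cells reached from the unbounded cell by crossing $C$ an odd number of times. We write $+$ for symmetric difference, so that $\operatorname{odd}(C+C')=\operatorname{odd}(C)+\operatorname{odd}(C')$.

Fix $\delta\in(0,1)$, a probability measure $\nu$ on the cells, and a path $\gamma$ in $R$. A *move* for $\gamma$ is an even set $C$ that lies in the union of $\gamma$ and two shortest paths and satisfies $\nu(\operatorname{odd}(C))\le\delta$. Its *gain* is $|\gamma|-|\gamma+C|$.

**Lemma 1** *Let $\theta\ge0$ be the largest gain of a move for $\gamma$. Then $\gamma$ is a concatenation of $O_\delta(1)$ paths, each of excess $O_\delta(\theta+1)$.*

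**Proof.** Let $\kappa=\lceil4/\delta\rceil^2$. We use the following fact twice.

(∗) A laminar family of sets of cells can be divided into at most $\kappa$ classes such that, in each class, the cells lying in some but not all members have measure at most $\delta/2$.

To see this, arrange the cells on $[0,1]$, with lengths $\nu$, so that every member is an interval. Divide $[0,1]$ into $\lceil4/\delta\rceil$ equal parts, and classify the members by the parts containing their two ends.

*Step 1: comparing $\gamma$ with one shortest path $\beta$.* An *excursion* is a subpath of $\gamma$ between two vertices of $\beta$ that are consecutive along $\gamma$. For an excursion $e$, let $\beta_e$ be the subpath of $\beta$ with the same ends. Then $C_e=e+\beta_e$ is a cycle or is empty. After contracting $\beta$, the nonempty $C_e$ are loops that meet in only one point. Thus the sets $\operatorname{odd}(C_e)$ are laminar. Apply (∗), and discard one excursion from every class of odd size.

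For a set $\mathcal E$ of excursions and an edge $f$ of $\beta$, let $n_{\mathcal E}(f)$ count the $e\in\mathcal E$ with $f\in\beta_e$. Put

$$\operatorname{sav}(\mathcal E)=\sum_{e\in\mathcal E}|e|-\Big|\sum_{e\in\mathcal E}\beta_e\Big|=\sum_{e\in\mathcal E}\big(|e|-|\beta_e|\big)+\sum_f2\Big\lfloor \frac{n_{\mathcal E}(f)}2\Big\rfloor .$$

All terms on the right are non-negative, so $\operatorname{sav}$ is monotone. If $\mathcal E$ is the union of one or two classes, then $\sum_{e\in\mathcal E}C_e$ is a move, because the classes have even size. Its gain is at least $\operatorname{sav}(\mathcal E)$, so $\operatorname{sav}(\mathcal E)\le\theta$.

Let $\mathcal E_0$ consist of all undiscarded excursions. If $n_{\mathcal E_0}(f)\ge2$, then some union $\mathcal E$ of at most two classes has $n_{\mathcal E}(f)\ge\max\{2,n_{\mathcal E_0}(f)/\kappa\}$. The edge $f$ then contributes at least $n_{\mathcal E_0}(f)/(2\kappa)$ to $\operatorname{sav}(\mathcal E)$. Summing over the at most $\kappa^2$ unions gives $\operatorname{sav}(\mathcal E_0)\le2\kappa^3\theta$.

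The excess of a concatenation of excursions equals their value of $\operatorname{sav}$. Set $s=2\kappa^3\theta+1$. Then every subpath of $\gamma$ with both ends on $\beta$ and excess at least $s$ contains one of the at most $\kappa$ discarded excursions.

*Step 2: few subpaths have large excess.* Let $\alpha_1,\dots,\alpha_N$ be vertex-disjoint subpaths of $\gamma$, each of excess at least $s$. We claim that $N\le2\kappa(4\kappa+5)$.

A shortest path $\beta$ meets at most $2\kappa+2$ of them. Otherwise, choose a vertex of $\beta$ on the first, third, fifth, and so on, of those it meets. Between these vertices lie $\kappa+1$ edge-disjoint subpaths of $\gamma$ of excess at least $s$, contrary to Step 1.

Let $\beta_i$ be a shortest path between the ends of $\alpha_i$. Break ties by a generic perturbation, so that two of these paths are disjoint or intersect in a common subpath. The digraph with an arc $i\to j$ whenever $\beta_i$ meets $\alpha_j$, for $j\ne i$, has out-degree at most $2\kappa+2$. If the claim fails, it therefore has an independent set of more than $2\kappa$ indices. Keep only those.

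Let $G_i=\alpha_i\cup\beta_i$ and $C_i=\alpha_i+\beta_i$. For $i\neq j$, the intersection $G_i\cap G_j$ is empty or is a subpath of $\beta_j$ that avoids $\alpha_j$. Hence the point set $G_j\setminus G_i$ is connected and lies in one region $\varphi_{ij}$ of $G_i$. Any other region of $G_i$ avoids $G_j$. Its boundary contains a cycle, and thus an edge of $\alpha_i$. It therefore lies in $\varphi_{ji}$.

Let $F_i$ be the set of cells in bounded regions of $G_i$. If $\varphi_{ij}$ and $\varphi_{ji}$ are both unbounded, then $F_i\cap F_j=\emptyset$. If $\varphi_{ij}$ is bounded, then $\varphi_{ji}$ is unbounded and $F_j$ lies in the single region $\varphi_{ij}$. This inclusion is strict, because $F_j$ contains no cell next to $\alpha_i$. So the $F_i$ are laminar, and by (∗) three of them, say $F_1,F_2,F_3$, share a class.

If they have no common cell, then $\nu(F_1)\le\delta/2$ and $C_1$ is a move. Otherwise they are nested, and we may assume that $F_3$ lies in a single region of $G_1$ and in a single region of $G_2$. Each of $\operatorname{odd}(C_1)$ and $\operatorname{odd}(C_2)$ then contains $F_3$ or avoids it. So one of $C_1$, $C_2$, $C_1+C_2$ has all its odd cells in $(F_1\cup F_2)\setminus F_3$ and is a move. In every case the gain is at least $s>\theta$. This contradiction proves the claim.

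*Step 3.* Cut $\gamma$ greedily into minimal subpaths of excess at least $s$ and a remainder. One edge raises the excess by at most two, so every part has excess at most $s+1$. Alternate parts are vertex-disjoint, so Step 2 bounds their number. □

We now pass from one path to a whole solution.

**Theorem 1** *For every $\delta\in(0,1)$ there are constants $m$ and $c$ with the following property. For every $S\subseteq V$ and every measure $\mu$ on $V$, there are $S',Z\subseteq V$ such that*

1. *$\mu(Z)\le2\delta\,\mu(V)$, and every pair in $D(S)$ that avoids $Z$ belongs to $D(S')$;*
2. *$\Delta=|S|-|S'|$ is non-negative, and $\operatorname{def}_m(S')\le c\,(\Delta+1)$.*

**Proof.** Assume $\mu(V)=1$. A component of $G-S$ is *large* if its measure exceeds $\delta/4$, and *small* otherwise. The *footprint* of $Q\subseteq S$ is the union of $Q$ and the small components adjacent to $Q$. We call $Q$ *light* if its footprint has measure at most $\delta$. A path in $R_S$ is light if its set of nodes is light.

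Consider any family of disjoint paths in $R_S$, where single nodes are allowed. The bipartite adjacency graph between these paths and the small components is a minor of the plane graph $G\cup R$. It therefore has an orientation with out-degree at most two. Let $\omega(P)$ be the measure of the nodes of $P$ and of the components pointing to $P$. Then $\sum_P\omega(P)\le2$, and the footprint of $P$ has measure at most $\omega(P)+\delta/2$. This has two consequences.

(A) *$S$ is a union of $O_\delta(1)$ light sets and $O_\delta(1)$ single nodes.* Take the nodes of $S$ as the paths. At most $4/\delta$ of them have $\omega>\delta/2$. Pack the others into $O(1/\delta)$ bins of total $\omega$ at most $\delta/2$. Pack the small components into $O(1/\delta)$ bins of measure at most $\delta/4$. Nodes that agree in their own bin and in the bins of their out-neighbors form a light set.

(B) *Every path in $R_S$ splits into light subpaths after the removal of at most $4/\delta$ nodes.* Greedily choose consecutive disjoint minimal subpaths that are not light. Each has $\omega>\delta/2$, so there are at most $4/\delta$. Remove the last node of each.

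Let $F$ be a minimal subgraph of $R_S$ that has the large components in different regions. By minimality, every edge of $F$ separates two regions that contain large components. So $F$ has $O(1/\delta)$ regions and no vertex of degree less than two. By Euler's formula and (B), all but $O_\delta(1)$ nodes of $F$ lie on $O_\delta(1)$ light paths $\gamma$ whose ends are faces and whose inner vertices have degree two in $F$.

Besides $(S',Z)=(S,\emptyset)$, we consider two kinds of candidates.

- For a light set $Q$ from (A), remove $Q\setminus V(F)$ from $S$. Let $Z$ be the footprint of $Q$.
- Assign to each node $v$ the cell $v^\circ$ of an incident edge, and let $\nu$ be the image of $\mu$. For one of the paths $\gamma$, take a move $C$ of largest gain $\theta_\gamma$. Remove the nodes of $\gamma$ from $S$, and then add the nodes of $\gamma+C$. Let $Z$ consist of the footprint of $\gamma$ and all $v$ with $v^\circ\in\operatorname{odd}(C)$.

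In the second kind, $\gamma$ has exactly $|\gamma|/2$ nodes. Every node has even degree in $\gamma+C$, so that set has at most $|\gamma+C|/2$ nodes. Hence $|S|-|S'|\ge\theta_\gamma/2$.

Every candidate satisfies the first assertion. The bound on $\mu(Z)$ is clear, so let $\{u,v\}\in D(S)$ avoid $Z$. If one of the two nodes lies in $S$, it also lies in $S'$. If one lies in a small component, all neighbors of that component lie in $S'$. Otherwise $u$ and $v$ lie in different large components, and some cycle $X$ of $F$ separates $u^\circ$ from $v^\circ$. Either $X$ lies in $R_{S'}$, or the candidate is of the second kind and $X$ contains all of $\gamma$. In the latter case, $X+C$ lies in $R_{S'}$ and still separates the two cells. Thus $\{u,v\}\in D(S')$.

Choose the candidate with the largest $\Delta$. By (A), $|S\setminus V(F)|=O_\delta(\Delta+1)$. Moreover $\theta_\gamma\le2\Delta$ for every $\gamma$, so Lemma 1 divides these paths into $O_\delta(1)$ paths of excess $O_\delta(\Delta+1)$. Finally, $S'\setminus S$ lies on two shortest paths. This gives the second assertion. □

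### 3.2 Pricing Colorings with a Relative Error

We next build a circuit that prices every coloring within a factor $1+\eta$ of its smallest cover. The pattern of light balls, rooted paths and a cheap cut around these paths is that of Le (2026). We give a full proof, since we delete nodes of arbitrary degree.

Let $H$ arise from a connected planar graph with at least one edge by subdividing every edge once. We call the new nodes *connectors* and the others *original*. Each original node has an integer length $x_v\ge1$ and an integer cost $c_v\ge0$. Both are zero on connectors. The *mass* of $v$ is $c_vx_v$, and $M\geq1$ is the total mass.

Let $\ell(u,v)$ be the smallest length of a path from $u$ to $v$, counting all its nodes except $v$. The running times in the next two lemmas are polynomial in $M$ and the input size.

**Lemma 2** *Given $k\ge1$, one can find a nonempty set $Y$ of $O(k^2)$ nodes such that, for every $u$, the set $\{v:\ell(u,v)<\ell(u,Y)\}$ has mass at most $M/k^2$.*

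**Proof.** The argument follows Clarkson and Shor (1989) and Pyrga and Ray (2008). Place $c_vx_v$ numbered points at each node $v$. Each node $u$ orders all points by their distance from $u$, breaking ties by number. Its *ball* consists of the first $h=\lceil M/k^2\rceil$ points. It suffices to hit all balls with $O(k^2)$ points, and we may assume $h\ge2$.

For a set $Q$ of points, link $y$ and $y'$ if they are the first two points of $Q$ for some node $u$. This link graph is planar. Indeed, attach a pendant vertex for each point, and assign each node to its first point in $Q$. Every point, with its assigned nodes, induces a connected subgraph. A shortest path from $u$ to its second point stays in the subgraphs of its first two points, so these are adjacent. Thus the link graph is a minor of a planar graph. In particular, the balls have VC-dimension at most four.

Call two points *neighbors* if they share a ball. Sample each point of a set $Q$ with probability $1/h$. Two neighbors in $Q$ become linked in the sample with probability at least $1/(3h^2)$. The expected number of links is at most $3|Q|/h$. So $Q$ contains at most $9h|Q|$ pairs of neighbors. Hence the points have an ordering in which each has at most $18h$ later neighbors.

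While some ball $B$ is not hit, select $B$ and add $O(1)$ points that hit every ball sharing at least $h/1000$ points with $B$. Such points exist by the $\varepsilon$-net theorem of Haussler and Welzl (1987), and they can be found by enumeration. Any two selected balls share fewer than $h/1000$ points.

Call $y\in B$ *early* in $B$ if at least $h/2$ points of $B$ are equal to $y$ or later in the ordering. If $y$ were early in 40 selected balls, then $y$ and its later neighbors would number at least $20h-780h/1000>18h+1$, which is impossible. Each ball has at least $h/2$ early points, so at most $80M/h\le80k^2$ balls are selected. □

**Lemma 3** *There is a constant $c_0$ such that the following holds for $k\ge c_0$. Given a set $T$ of at most $k^2$ nodes, one can partition $V(H)$ into $\Pi,W,A_1,\dots,A_7$, and find a path $P_v$ from each $v\in W$ to $\Pi$, such that*

1. *$|\Pi|\le c_0k$, and $W$ consists of original nodes outside $T$;*
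2. *no edge joins different sets $A_i$, and each $A_i$ contains at most half of the mass and at most half of $T$;*
3. *$\sum_{v\in W}c_v\,x(P_v)\le c_0M/k$, where $x(P_v)$ counts all nodes of $P_v$.*

**Proof.** Take $Y$ from Lemma 2, add $T$ to it, and compute a shortest-path forest towards $Y$. For any node weights, one can find $O(\sqrt{|Y|})$ root paths of this forest whose removal leaves components of at most half the total weight (Le, 2026, Lemma 3).

We recall the reason. Triangulate $H$, and move each weight to an incident triangle. The duals of the non-forest edges form a connected plane graph with $|Y|$ faces. By Cai et al. (2018), one can delete $O(\sqrt{|Y|})$ triangles so that every component has at most half the weight. The boundary of a component is even, and its non-forest edges belong to deleted triangles. So its nodes lie on the root paths from the corners of these triangles.

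Apply this to the mass and to $T$. We obtain $O(k)$ root paths $Q_u$, indexed by their first nodes, with union $X$. Let $\Pi$ contain the last two nodes of each path, or its only node. Let $\Lambda$ be the union of the corresponding sets $\Lambda_u=\{v:\ell(u,v)<\ell(u,Y)\}$. Then $\Lambda$ avoids $T$ and has mass $O(M/k)$, which is at most $M/2$ for large $c_0$.

Let $p(v)$ be the smallest length of a path from $v$ to $\Pi$, counting all its nodes. Put $\xi_v=x_v/p(v)$ on the original nodes of $\Lambda\setminus\Pi$, and $\xi_v=0$ elsewhere.

Consider a path $v_0,v_1,\dots$ in $H-\Pi$ from a node $v_0\in Q_u$ to a node outside $\Lambda$. Let $s=\ell(u,Y)-\ell(u,v_0)$. This is the length of $Q_u$ from $v_0$ to its second last node, so $s>0$ and $p(v_0)\le s$. Since the path leaves $\Lambda_u$, it has a shortest prefix of length $s'\ge s$. All nodes of this prefix lie in $\Lambda_u$ and satisfy $p\le s+s'\le2s'$. Hence their values $\xi$ sum to at least $1/2$.

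Thus $2\xi$ is a fractional node cut for all such paths. By the max-flow min-cut theorem, we can find a set $W$ in the support of $\xi$ that meets all of them and satisfies

$$\sum_{v\in W}c_v\,p(v)\le2\sum_vc_v\,p(v)\,\xi_v=O(M/k).$$

Let $P_v$ attain $p(v)$. Every component of $H-\Pi-W$ avoids $X$ or lies in $\Lambda$, so it satisfies both bounds of the second assertion. Merge components into groups as long as these bounds hold. At the end, at most one group has at most a quarter of both the mass and $T$. So there are at most seven groups. □

**Theorem 2** *For fixed $t$ and $\eta>0$, one can construct in polynomial time, for any planar graph, a sound circuit with the following property. If $S$ covers $\sigma$, then $\sigma$ has a derivation of price at most $(1+\eta)|S|$.*

**Proof.** By taking a product over components, we may assume that the graph is connected and has $n\ge2$ nodes. Let $H$ be its subdivision. A *labeling* gives each node of $H$ a color or the symbol $\times$, such that connectors are colored and adjacent colored nodes agree. For a labeling $\lambda$, let $c[\lambda]$ be the cost of the nodes labeled $\times$. It is *compatible* with a coloring $\sigma$ of a set $O$ if $\lambda(v)\in\{\sigma(v),\times\}$ for all $v\in O$.

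*Construction for fixed lengths.* Fix $x$ with $\sum_vx_v\le2n$. A *task* consists of costs $c$, a node set $T$, and a set $O$ of original nodes. For each task we construct a vector $\hat c\ge c$. For each assignment $\alpha$ of labels to $T$ we also construct a gate with scope $O$, such that the following holds.

(a) A derivation of $\sigma$ with price $p$ yields a labeling $\lambda$ that extends $\alpha$, is compatible with $\sigma$, and has $c[\lambda]\le p$.

(b) If a labeling $\lambda$ extends $\alpha$ and is compatible with $\sigma$, then $\sigma$ has a derivation of price at most $\hat c[\lambda]$.

If $c=0$, let $\hat c=0$. Label all original nodes outside $T$ by $\times$, and check at each connector whether $\alpha$ extends. If so, generate at price zero all colorings of $O$ that agree with the colors prescribed by $\alpha$. Otherwise generate nothing.

If $c\ne0$, apply Lemma 3. For an original node $u$, let $f_u$ be the sum of $c_v$ over all $v\in W$ with $u\in P_v$. Define seven subtasks by

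$$c^i=c\cdot\mathbf 1_{A_i}+f,\qquad T_i=\Pi\cup(T\cap A_i).$$

Let $O_i=O\cap A_i$ for $i\ge2$, and let $O_1$ be the rest of $O$. The gate chooses labels on $\Pi$ that agree with $\alpha$, pays the cost $c$ of the nodes of $\Pi$ labeled $\times$, and takes the product of the seven corresponding gates. Put $\hat c=c\cdot\mathbf 1_\Pi+\sum_i\hat c^i$. Then $\hat c\geq c$, since $f\ge c$ on $W$. Property (b) follows by using $\lambda$ in every subtask.

For (a), let $\lambda_1,\dots,\lambda_7$ be the labelings from the subtasks. They agree on $\Pi$. Let $\lambda=\lambda_i$ on $A_i\cup\Pi$. For $v\in W$, put $\lambda(v)=\times$ if some $\lambda_i$ has a $\times$ on $P_v$. Otherwise every $\lambda_i$ gives $v$ the color of the end of $P_v$, and we use that color.

Now $\lambda(v)\in\{\lambda_i(v),\times\}$ on $A_i\cup W\cup\Pi$, and every edge lies in one of these seven sets. So $\lambda$ is a labeling compatible with $\sigma$. It extends $\alpha$ because $W\cap T=\emptyset$. The costs $f$ pay for the symbols $\times$ on $W$. This proves (a).

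Start with unit costs, $T=\emptyset$, and $O$ the set of all original nodes. For $k\ge6c_0$, a subtask has at most $2/3$ of the mass of its parent, and $|T|\le2c_0k\le k^2$ holds throughout. So the depth is $O(\log n)$. We have $x^\top f\le c_0M/k$ in every task, so by induction

$$x^\top\hat c\le(1+7c_0/k)^{O(\log n)}\sum_vx_v .$$

Let $\eta'=\eta/6$. A choice $k=O(\log n/\eta)$ makes the factor at most $1+\eta'$. There are $7^{O(\log n)}$ tasks and $(t+1)^{O(k)}$ label choices for each, so the circuit has polynomial size. It is sound by (a).

*Reweighting.* Give all original nodes weight one, and perform $J=n\lceil\ln n\rceil$ rounds. In each round, normalize the weights to a probability vector $\pi$ and build the circuit for $x_v=\lceil n\pi_v\rceil$. The vector $z=\hat c-\mathbf 1\ge0$ satisfies $x^\top z\le2\eta'n$. Hence $z_v\le2\eta'n$ and $\pi^\top z\le2\eta'$. Multiply the weight of $v$ by $1+z_v/(2\eta'n)$.

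The total weight grows by a factor of at most $1+1/n$ per round. The average $\bar z_v$ over all rounds therefore satisfies

$$2^{J\bar z_v/(2\eta'n)}\le n\,e^{J/n}\le e^{2J/n},$$

which gives $\bar z_v\le6\eta'=\eta$. A cover $S$ of $\sigma$ defines a compatible labeling with $\times$ exactly on $S$. By (b), in some round $\sigma$ has a derivation of price at most $(1+\eta)|S|$. A choice gate over all rounds completes the circuit. □

### 3.3 Reducing the Error to the Defect

We now replace the error $\eta|S|$ by $\eta\operatorname{def}_m(S)$. Most of a solution with small defect lies on cycles that it meets only a few times, and there it can be enumerated exactly. These cycles are parts of the layers of Baker (1994).

Fix a face $z$ and a set of *target* faces. For odd $j\geq 1$, the faces at distance less than $j$ from $z$ induce a connected subgraph of the dual of $G$. Consider the components of the remaining faces that contain a target. Each has a connected complement, so it is bounded by a cycle of $G$, which we call a *ring*.

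The *level* $L_j$ is the set of nodes of these rings. Its *inside* $I_j$ consists of the faces of these components and the nodes incident only with such faces. The following facts are immediate.

- Nodes of $L_j$ have distance $j$ from $z$, and vertices of $I_j$ have larger distance.
- $L_{j'}\cup I_{j'}\subseteq I_j$ for $j'>j$.
- A path in $G$ or $R$ can enter $I_j$ only through $L_j$.

Any selection of levels thus divides the other nodes into *slabs*: one before the first selected level, one between any two consecutive ones, and one after the last. Edges leaving a slab end in its two bounding levels. Edges between different selected levels join consecutive ones.

**Theorem 3** *For fixed $t$, $m$ and $\eta>0$, one can construct in polynomial time a sound circuit with the following property. If $S$ covers $\sigma$, then $\sigma$ has a derivation of price at most $|S|+\eta\operatorname{def}_m(S)$.*

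**Proof.** *Construction.* We use constants $q$, $h$ and $\eta_0$, chosen below. A *subproblem* consists of a set $U\subseteq V$ and a disjoint set of *fixed* nodes that contains all neighbors of $U$ outside $U$. Each fixed node has a color and is declared deleted or kept. Adjacent kept nodes have equal colors.

The gate of a subproblem has scope $U$. Each of its derivations will yield a set, of size at most its price, which together with the deleted fixed nodes meets all bichromatic edges incident with $U$. The gate offers two options.

- *Direct solution.* Apply Theorem 2, with accuracy $\eta_0$, to the graph induced by $U$ and the kept fixed nodes. Forbid the leaves that give a fixed node a wrong color, and drop the fixed nodes from all scopes.
- *Slicing.* Choose $z$, at most $q$ targets, and any selection of levels. Fix the nodes of $U$ on each selected level, deleting at most $q$ of them and paying for these. Require that adjacent kept nodes have equal colors. Solve the part of $U$ in each slab recursively, adding the nodes of $U$ on its bounding levels to the fixed nodes.

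We start with $U=V$ and allow slicing up to recursion depth $h$. Both options have the required property, so the circuit is sound.

A subproblem has at most $2qh$ deleted fixed nodes. Once the deletions on a level are chosen, they and the earlier deletions cut each ring into $O(1)$ arcs. A maximal run of kept nodes of $U$ on a ring is either such an arc, or is adjacent to a kept fixed node, which determines its color. So each level can be fixed in only polynomially many ways. The selection of levels is a path through the pairs consisting of a level and a way to fix it, and is represented by polynomially many gates. Since $h$ is constant, the construction takes polynomial time.

*Claim.* For every $m$ there are $q$, $h$ and $c_m$ such that the following holds whenever $\eta_0c_m<1$. Let $S$ cover $\sigma$, and let both agree with the fixed nodes of a subproblem that may still be sliced to depth $h$. Then $\sigma|_U$ has a derivation of price at most

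$$|S\cap U|+\eta_0c_m\operatorname{def}_m(S\cap U).$$

The theorem follows by taking $\eta_0$ small. We prove the claim by induction on $m$, always fixing nodes according to $S$ and $\sigma$. For $m=0$, the direct solution suffices.

Let $P_1,\dots,P_m$ attain $\Theta=\operatorname{def}_m(S\cap U)$. If fewer paths attain it, we are done by induction. Call the nodes of $S\cap U$ outside these paths *extra*. Choose a face $z$ that minimizes

$$r=\max_i d(z,P_i),$$

and let $\rho=r+\Theta+1$. Split each $P_i$ at a vertex $a_i$ nearest to $z$ into two *halves* starting at $a_i$. The last face of each half, if it has one, is a target.

Let $Q$ be a half with target $b$. Then $d(z,b)\ge|Q|-1-\Theta-r$. For every odd $j$ with $r<j<d(z,b)$, the half $Q$ enters $I_j$. Mark one of its nodes in $L_j$. Since $Q$ has at most $|Q|/2+1$ nodes, only $O(\rho)$ of them are unmarked. Marks are kept separately for each half.

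Call $L_j$ *clean* if $j>2\rho$ and it contains no extra node and no unmarked node of any half. A clean level meets each half at most once, so it contains at most $2m$ nodes of $S\cap U$. Only $O(m\rho)$ levels are not clean. Slice at all clean levels. The slabs together then contain $O(m^2\rho)$ nodes that are extra or lie on the paths.

*Case 1: $r\le\Theta+100$.* Solve every slab directly. The slabs contain at most $c'(\Theta+1)$ nodes of $S\cap U$, where $c'$ depends only on $m$. Prices are integers, so the total price exceeds $|S\cap U|$ by at most $\lfloor\eta_0c'(\Theta+1)\rfloor$. For $c_m\ge2c'$, this is zero if $\Theta=0$ and at most $\eta_0c_m\Theta$ otherwise.

*Case 2: $r>\Theta+100$.* Now $\rho\le2r$. Removing the clean levels cuts the paths into *pieces*, each lying in one slab. We ignore pieces without a node. For a slab $\Sigma$, let $\Theta_\Sigma$ be the total excess of its pieces plus the number of its extra nodes. Then $\sum_\Sigma\Theta_\Sigma\le\Theta$.

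Each half passes through the slabs in order. So the first slab contains at most one piece of $P_i$, namely the one through $a_i$, and any other slab contains at most one piece from each half. The nodes of such later pieces are more than $\rho$ steps from $a_i$ along $P_i$. Thus nodes on different pieces of $P_i$ in one slab have distance greater than $2\rho-\Theta>r$.

Fix a slab $\Sigma$. It has at most $2m$ pieces, of total length $O_m(r)$. So there are $O_m(1)$ faces such that every node of a piece is within distance $r/10$ of one of them.

Consider two of these faces $y,y'$ with $d(y,y')\ge r/2$. Take the levels with center $y$, the single target $y'$, and odd index in $(r/10,\,2r/5)$. There are at least $r/10$ of them, and they are disjoint. Hence one contains only $O_m(1)$ nodes of $S\cap U\cap\Sigma$. It separates the nodes within distance $r/10$ of $y$ from those within distance $r/10$ of $y'$. Slice successively at one such level for each such pair. This uses depth $O_m(1)$ and leaves $O_m(1)$ subproblems $U'$.

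Within one $U'$, any two nodes of the paths have distance less than $7r/10$. Therefore $U'$ meets at most one piece of each path. It also misses one path entirely. Otherwise, a face incident with one of these nodes would be within distance $7r/10+1<r$ of all $m$ paths, contrary to the choice of $z$. Thus

$$\operatorname{def}_{m-1}(S\cap U')\le\Theta_\Sigma .$$

By induction, the total price exceeds $|S\cap U|$ by at most $\eta_0c_{m-1}\cdot O_m(1)\cdot\sum_\Sigma\Theta_\Sigma$. This proves the claim. □

### 3.4 Complete Algorithm

The budget released in Theorem 1 pays for the error in Theorem 3.

**Corollary 1** *For fixed $\varepsilon\in(0,1)$ and $t=\lceil2/\varepsilon\rceil$, one can construct in polynomial time, for any planar graph, a sound circuit with the following property. For every $S\subseteq V$, some coloring $\sigma^*$ has a derivation of price at most $|S|$ and satisfies $|D(S)\setminus B(\sigma^*)|\le\varepsilon|D(S)|$.*

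**Proof.** First let $G$ be connected and have an edge. Take $m$ and $c$ from Theorem 1 for $\delta=\varepsilon/8$. Build the circuit of Theorem 3 with $\eta=1/(2c)$.

Given $S$, let $\mu(v)$ count the pairs in $D(S)$ that contain $v$, and take $S'$ and $Z$ from Theorem 1. Every coloring covered by $S'$ has a derivation of price at most

$$|S'|+\tfrac12(\Delta+1)<|S|+1 .$$

Since prices are integers, this price is at most $|S|$. For general $G$, do this in each component and take the product of the circuits. Isolated nodes receive any color at price zero.

At most $\mu(Z)\le\varepsilon|D(S)|/2$ pairs of $D(S)$ are missing from $D(S')$. Give each component of $G-S'$ and each node of $S'$ an independent uniform color. The resulting coloring is covered by $S'$. Each pair in $D(S')$ is monochromatic with probability $1/t\le\varepsilon/2$, so some outcome is a suitable $\sigma^*$. □

The modification of Section 3.1 is used only in the analysis. The algorithm performs three steps.

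1. Build the circuit of Corollary 1.
2. For every gate and every vector of color class sizes, compute a cheapest derivation, proceeding from the leaves.
3. Among the vectors with price at most $K$ at the output, choose one with the most bichromatic pairs. Return the cover obtained from its derivation.

**Theorem 4** *For every fixed $\varepsilon\in(0,1)$, there is a deterministic polynomial-time algorithm that, given a planar graph and a budget $K$, returns a set $S$ with $|S|\le K$ and $|D(S)|\ge(1-\varepsilon)\mathrm{OPT}_1$.*

**Proof.** There are at most $(n+1)^t$ vectors of class sizes, and the vector of $\sigma$ determines $|B(\sigma)|$. By Corollary 1, applied to an optimal solution, the chosen coloring has $|B(\sigma)|\ge(1-\varepsilon)\mathrm{OPT}_1$. By soundness, its cover has at most $K$ nodes, and it disconnects all pairs in $B(\sigma)$. □

## 4 Uncertain Weights

### 4.1 Selecting a Coloring

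The circuit does not depend on the weights, so only the selection of a coloring has to change. Let each pair carry a vector $a_{uv}$ in a Euclidean space of arbitrary dimension. We only need the inner products of these vectors. Put

$$\Phi(\sigma)=\sum_{\{u,v\}\in B(\sigma)}a_{uv}.$$

**Lemma 4** *Fix $t$ and $\zeta\in(0,1)$, and suppose that $\|a_{uv}\|\le a$ for all pairs. Given a circuit with scope $V$, one can list in polynomial time derivations of price at most $K$ with the following property. If $\sigma^*$ has a derivation of price at most $K$, then some listed coloring $\sigma$ satisfies*

$$\|\Phi(\sigma)-\Phi(\sigma^*)\|\le15\sqrt\zeta\,a\,|B(\sigma^*)|.$$

**Proof.** Scale so that $a=1$, and set $a_{vv}=0$. Each guess below has polynomially many possibilities, and we try all of them.

Guess a most frequent color of $\sigma^*$, say color 1. Call nodes of other colors *minor*, and guess their number $N$ in $\sigma^*$. Then $|B(\sigma^*)|\ge nN/2$. If $N\le1/\zeta$, guess $\sigma^*$ itself and compute its cheapest derivation. So assume $N>1/\zeta$.

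*Linearization.* Let $\Psi(\sigma)$ be the vector with one block for each node $u$ and color $i$, given by $\Psi(\sigma)_{u,i}=\sum_{v:\sigma(v)\ne i}a_{uv}$. Write $\Xi=\Psi(\sigma)-\Psi(\sigma^*)$. The symmetry of $a_{uv}$ gives

$$2\big(\Phi(\sigma)-\Phi(\sigma^*)\big)=\sum_u\big(\Xi_{u,\sigma(u)}+\Xi_{u,\sigma^*(u)}\big).$$

Hence $\|\Phi(\sigma)-\Phi(\sigma^*)\|\le\sqrt n\,\|\Xi\|$. Moreover, $\Psi(\sigma)$ is a constant vector plus a sum of vectors $b_{v,\sigma(v)}$ over the minor nodes $v$. Each has at most $2n$ nonzero blocks, so its norm is at most $\beta=\sqrt{2n}$.

*Independent parts.* In the derivation of $\sigma^*$, repeatedly cut off a lowest gate with at least $\zeta N$ remaining minor nodes. This gives at most $1+1/\zeta$ partial derivations. Their node sets $V_i$ partition $V$, and $V_i$ contains $N_i\le2\zeta N$ minor nodes. Guess the cut gates, their nesting, the numbers $N_i$, and the prices of the parts.

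Let $\mathcal F_i$ be the set of colorings of $V_i$ produced by partial derivations with the same top gate, the same lower cut gates, the same price and $N_i$ minor nodes. Members of the sets $\mathcal F_i$ can be combined freely into a derivation of price at most $K$. Any sum of terms that each depend on the color of one node can be minimized over $\mathcal F_i$ by dynamic programming. The program records the price, the number of minor nodes, and the cut gates reached.

*Greedy choice.* For $\sigma_i\in\mathcal F_i$, let $b(\sigma_i)$ be the sum of its vectors $b_{v,\sigma_i(v)}$, and let $b_i^*$ be this sum for $\sigma^*$. Sample $\lceil1/\zeta\rceil$ summands of $b_i^*$ independently, and multiply their mean by $N_i$. The expected squared distance of the result from $b_i^*$ is at most $\zeta\beta^2N_i^2$. This is Maurey's argument (Pisier, 1981). So we can guess a vector $\tilde b_i$ with $\|\tilde b_i-b_i^*\|\le\sqrt\zeta\beta N_i$.

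Starting from $r_0=0$, choose $\sigma_i\in\mathcal F_i$ to minimize $\langle r_{i-1},b(\sigma_i)\rangle$, and set $r_i=r_{i-1}+b(\sigma_i)-\tilde b_i$. Since $\langle r_{i-1},b(\sigma_i)-b_i^*\rangle\le0$, we have

$$\|r_i\|\le\sqrt{\|r_{i-1}\|^2+4\beta^2N_i^2}+\sqrt\zeta\beta N_i .$$

By induction, the last $r_i$ has norm at most $2\beta(\sum_iN_i^2)^{1/2}+\sqrt\zeta\beta N$. Here $\sum_iN_i^2\le2\zeta N^2$. Adding the errors of the $\tilde b_i$ gives $\|\Xi\|\le5\sqrt\zeta\beta N$ for the combined coloring. The lemma follows from $nN\le2|B(\sigma^*)|$. □

### 4.2 The Four Classes of Uncertainty Sets

We consider the classes studied by Naoum-Sawaya and Buchheim (2016), with rational data.

- *Interval uncertainty:* $w_0-\hat w\le w\le w_0+\hat w$, where $0\le\hat w\le w_0$.
- *Scenario based uncertainty:* $\mathcal U=\{w^1,\dots,w^s\}$, where we require $s$ to be a constant.
- *Gamma-uncertainty:* the same intervals, where the deviations relative to $\hat w$ sum to at most $\Gamma$.
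- *Ellipsoidal uncertainty:* $\mathcal U=\{w_0+A\xi:\|\xi\|\le1\}$, given by $w_0$ and $AA^\top$, with arbitrary dimension and correlations.

Let $w_{\max}$ and $w_{\min}$ be the largest and smallest entries of vectors in $\mathcal U$.

**Theorem 5** *Let $\mathcal U$ be a non-negative uncertainty set from one of these classes. For every fixed $\varepsilon\in(0,1)$, there is a deterministic polynomial-time algorithm for planar graphs that returns a set $S$ with $|S|\le K$ and*

$$g(D(S))\ge\mathrm{OPT}-\varepsilon\,w_{\max}\mathrm{OPT}_1 .$$

*In particular, [RCNP] has a PTAS on planar graphs for these classes when $w_{\max}/w_{\min}$ is bounded by a constant.*

**Proof.** Apply Corollary 1 with accuracy $\varepsilon/2$ to an optimal solution. The resulting $\sigma^*$ satisfies $g(B(\sigma^*))\ge\mathrm{OPT}-\frac\varepsilon2w_{\max}\mathrm{OPT}_1$. By soundness, $|B(\sigma^*)|\le\mathrm{OPT}_1$. We now apply Lemma 4.

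*Intervals and scenarios.* An interval set is equivalent to the single scenario $w_0-\hat w$. For scenarios, let $a_{uv}=(w^1_{uv},\dots,w^s_{uv})$, of norm at most $\sqrt s\,w_{\max}$. Then $g(B(\sigma))$ is the smallest coordinate of $\Phi(\sigma)$, a 1-Lipschitz function.

*Gamma-uncertainty.* By linear programming duality (Bertsimas and Sim, 2004),

$$g(D)=\max_{\theta\ge0}\Big(\sum_{\{u,v\}\in D}\big((w_0)_{uv}-\max\{\hat w_{uv}-\theta,0\}\big)-\Gamma\theta\Big).$$

The maximum is attained at zero or at an entry of $\hat w$. Try all these values, taking the summands, which lie in $[0,w_{\max}]$, as the $a_{uv}$. For the value that is optimal for $B(\sigma^*)$, we have $g(B(\sigma))\ge g(B(\sigma^*))-|\Phi(\sigma)-\Phi(\sigma^*)|$.

*Ellipsoids.* Let $a_{uv}$ consist of $(w_0)_{uv}$ followed by the row $A_{uv}$. Its norm is at most $(w_0)_{uv}+\|A_{uv}\|\le w_{\max}$. The inner products are the entries of $w_0w_0^\top+AA^\top$. Writing $\Phi=(\Phi_0,\Phi')$, we have $g(B(\sigma))=\Phi_0(\sigma)-\|\Phi'(\sigma)\|$, a $\sqrt2$-Lipschitz function of $\Phi$.

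In each case, for a sufficiently small constant $\zeta$, some listed $\sigma$ has $g(B(\sigma))\ge g(B(\sigma^*))-\frac\varepsilon2w_{\max}\mathrm{OPT}_1$. Return the cover of the best listed coloring. Since $g$ is monotone, this proves the first statement. The second follows from $\mathrm{OPT}\ge w_{\min}\mathrm{OPT}_1$. □

## 5 Lower Bounds

Both reductions use the following fact. If at most $K$ nodes are deleted from a square grid of side greater than $K$, then all intact rows and columns lie in one *main* component. It misses at most $K^2$ nodes of the grid.

**Theorem 6** *On planar graphs:*

1. *Unless FPT = W[1], the unit-weight CNP has no $(1-\varepsilon)$-approximation with running time $f(\varepsilon)\,n^{O(1)}$ for a computable function $f$.*
2. *Unless P = NP, [RCNP] has no PTAS, even for a single scenario with weights in $\{0,1\}$.*

**Proof.** (1) Deciding whether $k$ terminals of a planar graph $H$ can be pairwise separated by deleting $K$ edges is W[1]-hard in $k$ (Marx, 2012). Let $H$ have $p>K$ edges, and put $a=p^2|V(H)|$.

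Replace each non-terminal by a $p\times p$ grid. Replace each terminal by a square grid with $M$ nodes, where $M$ is the smallest square that is at least $10(k+2)a$. Realize the edges of $H$ between distinct top-row nodes, in the order of the embedding. The resulting graph is planar and has $n\le kM+a$ nodes. We have $|D(S)|=(n^2-X)/2$, where $X$ is the sum of the squared component sizes and deleted nodes count as singletons.

If $H$ has a multiway cut of size at most $K$, delete one end of each cut edge. No component meets two terminal grids, so

$$X\le kM^2+2Ma+a^2\le(k+\tfrac12)M^2 .$$

Otherwise, let $|S|\le K$. Call an edge of $H$ damaged if $S$ meets the column of one of its ends. At most $K$ edges are damaged, and every other edge joins two main components. So two terminal grids share their main component, and

$$X\ge(k+2)(M-K^2)^2\ge(k+\tfrac32)M^2 .$$

The two bounds on $|D(S)|$ differ by $M^2/2$, while $|D(S)|\le(k+1)^2M^2/2$. Hence accuracy $\varepsilon=1/(2(k+1)^2)$ decides the instance.

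(2) Covering the most edges of a graph $H$ by $K$ nodes has no PTAS unless P = NP (Petrank, 1994). Let $H$ have $p>K$ nodes, and identify them with the top row of a $p\times p$ grid. Give weight one to the pairs that are edges of $H$, and weight zero to all others. Deleting $K$ top nodes disconnects all pairs they cover. Conversely, if $|S|\le K$, every disconnected pair of weight one contains the top node of one of the at most $K$ columns met by $S$. So solutions can be translated in both directions without loss. □

## 6 Conclusion

On planar graphs, the number of disconnected pairs can be maximized to any fixed accuracy in polynomial time without exceeding the budget. For weights of bounded ratio, the same holds under interval, Gamma and ellipsoidal uncertainty, and under a fixed number of scenarios. The exponent of our running time grows rapidly with $1/\varepsilon$, so the scheme does not replace exact methods in practice. By Theorem 6, some growth is unavoidable unless FPT = W[1]. We leave open the best exponent, the case of general deletion costs, and the extension to all graph classes that exclude a minor.

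## References

B. Addis, M. Di Summa, and A. Grosso. Identifying critical nodes in undirected graphs: Complexity results and polynomial algorithms for the case of bounded treewidth. *Discrete Applied Mathematics*, 161:2349–2360, 2013.

A. Arulselvan, C. W. Commander, L. Elefteriadou, and P. M. Pardalos. Detecting critical nodes in sparse graphs. *Computers & Operations Research*, 36:2193–2200, 2009.

B. S. Baker. Approximation algorithms for NP-complete problems on planar graphs. *Journal of the ACM*, 41:153–180, 1994.

D. Bertsimas and M. Sim. The price of robustness. *Operations Research*, 52:35–53, 2004.

A. Blum, S. Chawla, D. R. Karger, T. Lane, A. Meyerson, and M. Minkoff. Approximation algorithms for orienteering and discounted-reward TSP. *SIAM Journal on Computing*, 37:653–670, 2007.

L. Cai, S. Har-Peled, and S. Ye. Separators for planar graphs that are almost trees. arXiv:1808.02815, 2018.

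K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, 4:387–421, 1989.

V. Cohen-Addad, H. Le, M. Pilipczuk, and M. Pilipczuk. Planar and minor-free metrics embed into metrics of polylogarithmic treewidth with expected multiplicative distortion arbitrarily close to 1. In *Proceedings of FOCS*, 2023.

A. Darwiche. Decomposable negation normal form. *Journal of the ACM*, 48:608–647, 2001.

M. Di Summa, A. Grosso, and M. Locatelli. Complexity of the critical node problem over trees. *Computers & Operations Research*, 38:1766–1774, 2011.

T. N. Dinh, Y. Xuan, M. T. Thai, P. M. Pardalos, and T. Znati. On new approaches of assessing network vulnerability: Hardness and approximation. *IEEE/ACM Transactions on Networking*, 20:609–619, 2012.

N. Fan and P. M. Pardalos. Robust optimization of graph partitioning and critical node detection in analyzing networks. In *Combinatorial Optimization and Applications*, LNCS 6508, pages 170–183, 2010.

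K. Fox, P. N. Klein, and S. Mozes. A polynomial-time bicriteria approximation scheme for planar bisection. In *Proceedings of STOC*, 2015.

M. R. Garey, D. S. Johnson, and L. Stockmeyer. Some simplified NP-complete graph problems. *Theoretical Computer Science*, 1:237–267, 1976.

D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete & Computational Geometry*, 2:127–151, 1987.

D. Knop, N. Melissinos, and M. Vasilakis. Parameterized critical node cut revisited. arXiv:2506.23363, 2025.

H. Le. Planar graphs embed into graphs with treewidth $O(\log n/\epsilon)$. arXiv:2611.31072, 2026.

D. Marx. A tight lower bound for planar multiway cut with fixed number of terminals. In *Proceedings of ICALP*, 2012.

J. Naoum-Sawaya and C. Buchheim. Robust critical node selection by Benders decomposition. *INFORMS Journal on Computing*, 28:162–174, 2016.

E. Petrank. The hardness of approximation: Gap location. *Computational Complexity*, 4:133–157, 1994.

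G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1981.

E. Pyrga and S. Ray. New existence proofs for ε-nets. In *Proceedings of SoCG*, 2008.

H. Räcke. Optimal hierarchical decompositions for congestion minimization in networks. In *Proceedings of STOC*, 2008.
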